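# The Limits of Implicit Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit maximum likelihood estimation (IMLE) trains a model by pulling the nearest of $m$ samples towards each data example. We ask how nearly an objective of this kind can share the basic guarantee of maximum likelihood: that the true distribution has the lowest expected loss. Our results are worst-case over distributions on the Euclidean unit ball of $\mathbb R^d$. For large $d$ and every $m\le\exp(e^{cd})$, we construct a model with almost all of its mass on one point that does at least as well as the true distribution under *every* loss that is a nondecreasing function of the data-to-sample distances. For losses that are sums of nondecreasing functions of the ordered distances, we determine the optimal worst-case bias in Wasserstein distance. Up to constant factors, it is $\min\{1,e^{\Theta(d)}/\sqrt{\log m}\}$, and it is attained by an explicit multiscale loss.

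## 1 Introduction

An implicit model can be sampled, but its likelihood is usually unavailable. Li & Malik (2018) proposed to train such a model by drawing $m$ samples and minimizing the squared distance from each data example to the nearest one. The method, IMLE, now underlies competitive one-step generators (Vashist & Li, 2026) and is an instance of best-of-$m$ training (Gladstone et al., 2026).

Its distinctive feature is that it only attracts. It has no discriminator and no term that pushes samples apart. Li & Malik argue that attraction is enough to reproduce maximum likelihood, at any finite $m$, under six conditions on the model and with suitable weights on the examples. It is natural to hope that a better function of the distances, or a moderately larger $m$, would make the conditions unnecessary.

### 1.1 Challenges in Matching Maximum Likelihood

Several particular losses are known to be biased. Thiede & Brahma (2019) found that the minimum-of-$m$ distance favours a flattened version of the data density. Shahroudi et al. (2024) showed that it is not a strictly proper scoring rule. Theis et al. (2016) observed that cluster centroids can beat real data under Parzen window evaluation. Song & Lee (2026) study the number of candidates needed in nearest-of-$m$ training through random codebooks. On finite domains, Frongillo et al. (2022) showed that no loss with a fixed number of samples has the cross-entropy as its expectation.

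These results concern specific losses or exact identities. They leave open whether some other attractive loss is *nearly* unbiased. Since $(C/\epsilon)^d$ points cover the ball at resolution $\epsilon$, one might expect about that many samples to give bias $\epsilon$.

### 1.2 Our Contribution

We show that the right answer is exponentially larger. For Euclidean distances, and in the worst case over distributions on the unit ball, we prove three results.

- Every attractive loss needs a number of samples that is **doubly exponential** in $d$ to prefer the truth to an almost completely collapsed model.
- Every attractive loss that is additive over the ordered distances has bias at least of order $\min\{1,e^{cd}/\sqrt{\log m}\}$. So even on the line, a small bias $\epsilon$ requires $\exp(c/\epsilon^2)$ samples.
- An explicit additive loss has bias at most $C^d/\sqrt{\log m}$, with no assumption of smoothness or of a density. Both lower bounds are therefore sharp apart from the values of the constants.

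### 1.3 Organization

Section 2 defines the losses. Section 3 justifies our measure of bias. Section 4 states the results, Section 5 discusses their scope and Section 6 concludes. The appendix contains the proofs.

## 2 Attractive Losses

### 2.1 Intuition

The distances from $x$ to the samples reveal how much mass the model places in balls around $x$. With finitely many samples, very small balls are usually empty, so the loss must rely on balls of positive radius. These balls overlap. A wrong model can exploit this by placing mass where many data examples will count it.

### 2.2 Definition

Let $Q$ be the data distribution and $P$ the model, both on the unit ball of $\mathbb R^d$. Draw $X\sim Q$ and $Y_1,\dots,Y_m\sim P$ independently. Let $R_1\le\dots\le R_m$ be the sorted Euclidean distances $\|X-Y_j\|$.

An **attractive loss** is a real-valued Borel function $\ell$ of $(R_1,\dots,R_m)$ that is nondecreasing in the coordinatewise order. It is a **nearest-neighbour loss** if
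$$\ell=\sum_{j=1}^m\varphi_j(R_j)$$
for nondecreasing functions $\varphi_j:[0,2]\to\mathbb R$. We write $L(P,Q)=\mathbb E[\ell]$.

IMLE is the case $\ell=R_1^2$. Other nearest-neighbour losses include monotone transformations of $R_1$ and averages over the $k$ nearest samples. Attractive losses also include soft minima, such as the negative Gaussian Parzen log-likelihood.

Throughout, $B(x,r)$ is a closed ball and $W_1$ is the 1-Wasserstein distance. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.3 A Multiscale Loss

For $m\ge256^d$, let $K=\lfloor(\log_2m)/(8d)\rfloor$ and $w_k=\frac{2(K+1-k)}{K(K+1)}$. Define
$$\ell^*=\sum_{j=1}^m\frac{\varphi(R_j)}{j},\qquad \varphi(u)=\sum_{k=1}^Kw_k\min\{1,(2^ku-1)_+\}.$$
This makes two changes to IMLE. The $j$-th nearest sample receives weight $1/j$, and the squared distance is replaced by approximately $(1+K^{-1}\log_2u)_+^2$.

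## 3 Why Worst-Case Bias

We define
$$\operatorname{bias}(\ell)=\sup\{W_1(P,Q):L(P,Q)\le L(Q,Q)\}.$$
This is the largest error that a minimizer of the expected loss can have when the model family contains the truth. Indeed, any minimizer $P$ in such a family satisfies $L(P,Q)\le L(Q,Q)$. Conversely, any such $P$ is a minimizer in the family $\{P,Q\}$.

For maximum likelihood the corresponding error is zero, because the KL-divergence vanishes only at the truth. Small bias is thus a minimal requirement for an objective that is meant to replace likelihood in models of finite capacity.

A loss $\varphi_1(R_1)$ that uses only the nearest sample has bias at least $1/2$ for every $m\ge4$. To see this, let $Q$ give masses $3/4$ and $1/4$ to two antipodal unit vectors, and let $P$ give them equal mass. No sample equals $X$ with probability $2^{-m}$ under $P$, and with probability at least $\frac14(\frac34)^m\ge2^{-m}$ under $Q$. This is why we allow all $m$ distances.

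## 4 Analysis

We first describe the ideas informally.

In high dimensions, the centre of a cluster is closer to each of exponentially many subclusters than they are to one another. A mass of $e^{-cd}$ at such centres therefore beats the true distribution at one scale. A model can afford to do this at exponentially many scales, and only doubly exponentially many samples can see past all of them.

In fixed dimension, the model instead reweights central subclusters by a factor $1+\delta$. This gains an amount of order $\delta$ at that scale and costs an amount of order $\delta^2$ at every finer scale. There are about $\log m$ visible scales, so $\delta\approx1/\log m$ leaves a surplus at all of them. The surplus pays for a macroscopic error $\epsilon$ with $\epsilon^2\approx1/\log m$.

**Theorem 1 (Collapse).** *There are $c>0$ and $d_0$ such that for every $d\ge d_0$ there are finitely supported distributions $Q$ on the unit sphere and $P$ on the unit ball, with $P(\{0\})\ge1-e^{-cd}$, for which the following hold whenever $1\le m\le\exp(e^{cd})$.*

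*(a) Every attractive loss satisfies $L(P,Q)\le L(Q,Q)$. In particular, its bias is at least $1-e^{-cd}$.*

*(b) Fit the family $P_\theta=(1-\theta)Q+\theta P$, $\theta\in[0,1]$, to an i.i.d. dataset from $Q$ of any size. With probability at least $1-e^{-cd}$, maximum likelihood returns $\theta=0$. IMLE always returns $\theta=1$, whatever positive weights are placed on the examples.*

**Theorem 2 (Lower bound).** *For all $d\ge1$ and $m\ge2$, every nearest-neighbour loss satisfies*
$$\operatorname{bias}(\ell)\ge c\min\left\{1,\frac{e^{cd}}{\sqrt{\log m}}\right\}.$$

**Theorem 3 (Upper bound).** *For all $d\ge1$, $m\ge256^d$ and all distributions $P,Q$ on the unit ball, the loss $\ell^*$ satisfies*
$$L(P,Q)-L(Q,Q)\ge\frac{W_1(P,Q)^2}{16}-\frac{C^d}{\log m}.$$
*In particular, $\operatorname{bias}(\ell^*)\le C^d/\sqrt{\log m}$.*

For $2\le m<256^d$, the last bound holds for every loss because the bias is at most $2$. Hence, for $\epsilon$ below an absolute constant, the least $m$ at which some nearest-neighbour loss has bias at most $\epsilon$ satisfies
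$$\exp\left(c\,e^{cd}/\epsilon^2\right)\le m\le\exp\left(C^d/\epsilon^2\right).$$
Among all attractive losses, the least $m$ that achieves bias $1/2$ is $\exp(e^{\Theta(d)})$ as $d\to\infty$.

The proofs borrow several ideas. Placing atoms at the internal nodes of a tree of orthogonal increments is due to Preiss (1979), whose example in Hilbert space also defeats nearest-neighbour classification (Collins et al., 2020). We fit a deep tree into finite dimension by requiring near-orthogonality only between nearby nodes, in the spirit of Assouad (1983). The upper bound compares ball averages with a dyadic martingale, as in Jones et al. (1998), and uses random grids, as in Nazarov et al. (2003).

## 5 Discussion

### 5.1 Does This Contradict the Equivalence Theorem for IMLE?

No. The family in Theorem 1(b) has no Lebesgue densities and is not closed under translation, so it falls outside the hypotheses of Li & Malik. Our results show that assumptions on the model or the data cannot be dispensed with, even approximately and even after redesigning the loss within our classes, unless $m$ is enormous.

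### 5.2 Is the Difficulty Inherent in Learning from Samples?

No. The energy score $\|X-Y_1\|+\|X-Y_2\|-\|Y_1-Y_2\|$ is strictly proper (Gneiting & Raftery, 2007), so it has zero bias with $m=2$. One repulsive term thus does what no nearest-neighbour loss can do with any finite number of samples.

### 5.3 What Is Not Covered?

The hard distributions have structure at many scales, and the constants our proofs give are poor. The theorems do not predict the behaviour of a particular architecture on natural data. We do not treat learned metrics or, apart from the weights in Theorem 1(b), losses that depend on the location of the example. For attractive losses that are not additive, we determine the dependence on $d$ at constant bias, but the optimal rate in $m$ remains open.

## 6 Conclusion

Attraction alone can approximate the population guarantee of maximum likelihood uniformly over all distributions on the ball. The number of samples it needs is doubly exponential in the dimension. For nearest-neighbour losses, it is also exponential in the inverse square of the accuracy.

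## 7 Appendix

Notation introduced in a subsection is local to it. We use the standard cap bound (Ball, 1997, Lemma 2.2): if $v$ is uniform on the unit sphere of $\mathbb R^k$, $\|u\|\le1$ and $0<\kappa<1$, then
$$\Pr(|\langle u,v\rangle|>\kappa)\le2e^{-k\kappa^2/2}.\tag{1}$$

### 7.1 Collapse

Let $\sigma=4/5$, $b=\lfloor e^{c_0d}\rfloor$ and $n=b^2$. Consider the infinite tree whose root has two children and whose other nodes have $n$ children. It has $M_k=2n^{k-1}$ nodes at depth $k\ge1$. An *end* is an infinite path from the root, and has depth $\infty$.

**Lemma 1.** *For small enough $c_0>0$ and large enough $d$, nodes and ends $u$ can be mapped to points $x_u\in\mathbb R^d$ so that:*

1. *the two subtrees of the root lie in orthogonal subspaces;*
2. *$\|x_u\|^2=1-\sigma^{2a}$ if $u$ has depth $a$;*
3. *if $u,u'$ have depths $a,a'$ and their last common ancestor has depth $k$, then*
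$$\left|\|x_u-x_{u'}\|^2-(2\sigma^{2k}-\sigma^{2a}-\sigma^{2a'})\right|\le\sigma^{2k}/10.$$

*Proof.* Give the two subtrees orthogonal subspaces of dimension $\lfloor d/2\rfloor$, and map the root to $0$. Proceed in breadth-first order. For a node $u$ of depth $j$ with parent $\bar u$, set
$$x_u=x_{\bar u}+\tfrac35\sigma^{j-1}v_u.$$
Here $v_u$ is a unit vector in the appropriate subspace, orthogonal to $x_{\bar u}$, with $|\langle v_u,v_{u'}\rangle|\le1/720$ for all earlier $u'$ within tree distance $66$. There are at most $(n+1)^{67}$ such constraints, so (1) shows that $v_u$ exists if $c_0$ is small and $d$ is large. Map ends to the corresponding limits. The first two properties follow.

The difference $x_u-x_{u'}$ is a signed sum of increments below the common ancestor. Their squared lengths sum to $2\sigma^{2k}-\sigma^{2a}-\sigma^{2a'}$. Their lengths sum to at most $6\sigma^k$, of which depths beyond $k+33$ contribute at most $6\sigma^{k+33}$. The cross terms therefore total at most $(36/720+72\sigma^{33})\sigma^{2k}\le\sigma^{2k}/10$ in absolute value. ∎

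**Proof of Theorem 1.** Assume $b\ge18$, and put $K=b$ and $M=M_K$. We prove the claims for $m\le M_{K-1}/2=b^{2b-4}$, with $9/b$ in place of $e^{-cd}$. This gives the theorem with $c=c_0/2$.

*The distributions.* Choose one end below each node of depth $K+1$. Their images are the data points. Among the $b^2$ data points below each node of depth $K$, call one *heavy* and the rest *light*. Let $Q$ give mass $1/(bM)$ to each heavy point and $1/(b(b+1)M)$ to each light point. The heavy points have total mass $1/b$.

Let $P$ give mass $5/M_{k+1}$ to each node of depth $k\in\{1,\dots,K\}$ and mass $4/(bM)$ to each heavy point. Place the remaining mass, $1-9/b$, at the origin. Testing with $y\mapsto\|y\|$ gives $W_1(P,Q)\ge1-9/b$.

*Comparing balls.* Let $r_k=\sqrt{1.1}\,\sigma^k$. Define a distribution function on $[0,\infty)$ by
$$G(r)=\begin{cases}0&r<r_K,\\ 1/M_{k+1}&r_k\le r<r_{k-1},\ 1\le k\le K,\\ 1/2&r_0\le r<\sqrt2,\\ 1&r\ge\sqrt2.\end{cases}$$
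For every data point $x$ and $0\le r<\sqrt2$, we claim that
$$P(B(x,r))\ge P(\{x\})+G(r),\qquad Q(B(x,r))\le\max\{Q(\{x\}),G(r)\}.\tag{2}$$
The first inequality holds because the ancestor of $x$ at depth $k\ge0$ lies within distance $r_k$. For the second, two ends whose last common ancestor has depth at most $k$ are at squared distance at least $1.9\sigma^{2k}>r_{k-1}^2$. So for $r<r_{k-1}$, every data point in the ball shares the ancestor of $x$ at depth $k+1$. When $k=K$, this leaves only $x$. Data points in the other subtree of the root are at distance exactly $\sqrt2$, which covers $r_0\le r<\sqrt2$.

For $r\ge\sqrt2$, both ball masses equal $1$, by orthogonality and because $2.1\sigma^2<2$.

*Part (a).* Let $F(\gamma)$ be the expected loss when the $m$ unsorted distances are i.i.d. with distribution function $\gamma+(1-\gamma)G$. This function lies between $\max\{\gamma,G\}$ and $\gamma+G$. By (2) and monotonicity of the loss, the expected loss at $x$ is at most $F(P(\{x\}))$ under $P$ and at least $F(Q(\{x\}))$ under $Q$.

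Conditioning on the number of zero distances gives
$$f(\gamma):=F(0)-F(\gamma)=\sum_{j=1}^ma_j\gamma^j(1-\gamma)^{m-j},\qquad a_j\ge0.$$
Let $\gamma_*=4/(bM)$. Since $(1-\gamma_*)^m\ge1/2$, we have $f(\gamma)\le2(\gamma/\gamma_*)f(\gamma_*)$ for $\gamma\le\gamma_*$. Hence
$$F(0)-L(Q,Q)\le\frac1bf\Big(\frac{\gamma_*}4\Big)+f\Big(\frac{\gamma_*}{4(b+1)}\Big)\le\frac{f(\gamma_*)}b\le F(0)-L(P,Q).$$

*Part (b).* The likelihood is proportional to $(1-\theta)^{\#\text{light}}(1+3\theta)^{\#\text{heavy}}$. Its unique maximizer is $0$ if at most a quarter of the examples are heavy. By Markov's inequality, this has probability at least $1-4/b$.

Fix a data point $x$ and write $B=B(x,r)$. Its expected IMLE loss is $\int(1-P_\theta(B))^m\,d(r^2)$. The derivative in $\theta$ is $-mJ$, where
$$J=\int_0^\infty(1-P_\theta(B))^{m-1}\big(P(B)-Q(B)\big)\,d(r^2).$$
It suffices to show that $J>0$ for every $x$ and $\theta$.

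For $r<r_{K-1}$, the ball meets only the subtree rooted at the ancestor of $x$ at depth $K-1$, because $0.9\sigma^{2(K-2)}>r_{K-1}^2$. For these radii, $P_\theta(B)\le1/M_{K-1}$, so $(1-P_\theta(B))^{m-1}\ge1/2$.

If $x$ is heavy, (2) shows that the integrand is nonnegative, and positive for $r<r_K$. If $x$ is light, $P(B)-Q(B)$ is at least $-1/M_{K+1}$ below $r_K$, at least $4/M_{K+1}$ on $[r_K,r_{K-1})$, and nonnegative afterwards. Thus
$$M_{K+1}J\ge-r_K^2+2(r_{K-1}^2-r_K^2)=r_K^2/8>0.\qquad∎$$

### 7.2 The Lower Bound

We construct a random pair of distributions for which, on average, each ordered distance is stochastically smaller under the wrong model. Below, $\Pr_P$ means that $X\sim Q$ and the samples come from $P$.

**Lemma 2.** *There is an absolute integer constant $A$ with the following property. Let $n\ge3$ be odd, and suppose $\mathbb R^d$ contains $(n-1)/2$ unit vectors whose pairwise inner products have magnitude at most $1/8$. Let $K\ge\max\{n^{3A},20\log m\}$ be an integer, and set*
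$$\epsilon^2=\frac{n}{7K(A\log n)^6}.$$
*Then there is a random pair $(P,Q)$ on $B(0,32)$, always satisfying $W_1(P,Q)\ge\epsilon/32$, such that*
$$\mathbb E\Pr\nolimits_P(R_j\le r)\ge\mathbb E\Pr\nolimits_Q(R_j\le r)\qquad\text{for all }j\le m,\ r\ge0.$$

*Proof.* In this proof, $c$ and $C$ do not depend on $A$, which is taken sufficiently large. Put
$$\lambda=n^A,\qquad\Lambda=\log\lambda,\qquad\beta=\frac{\log2}{\Lambda},\qquad\delta=\Lambda^3\epsilon^2.$$
Then $\lambda^\beta=2$, $\delta\le\epsilon\le1/\lambda$ and $7K\delta^2/n=\epsilon^2$.

**Step 1: Cantor measures.** The $n$ *digits* are $0$, the given unit vectors and their negatives. Let $\mathbf e$ be one of the unit vectors. Distinct nonzero digits are more than $1.3$ apart.

Let $\mu$ be the law of $\sum_{k\ge1}\lambda^{-k}\xi_k$ for independent uniform digits $\xi_k$. Set $z(0)=1+\delta$, $z(-\mathbf e)=1-\delta$ and $z=1$ on the other digits. Let $\nu_k$ be the law obtained when the first $k$ digits instead have probabilities $z(\cdot)/n$, and let $\nu=\nu_K$. For a uniform digit $\xi$ and $0\le k\le K$,
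$$\big(\mathbb E\,z(\xi)^{-2}\big)^k\le(1+7\delta^2/n)^K\le(1+\epsilon^2)^2.\tag{3}$$

One obtains $\nu$ from $\nu_k$ by changing each digit $-\mathbf e$ in positions $k+1,\dots,K$ to $0$ with probability $\delta$. This moves mass only in direction $\mathbf e$. Given the first $k$ digits, the mean displacement is at most $2\delta\lambda^{-k-1}$. Note that moving a point by a distance $a$ changes its membership in $B(x,\rho)$ for a set of radii $\rho$ of length at most $a$.

A *$k$-cell* is the set of points with given first $k$ digits. If two points share their first $k-1$ digits and have $k$-th digits $\xi,\xi'$, their distance is within $3\lambda^{-k-1}$ of $\lambda^{-k}\|\xi-\xi'\|$. Define
$$I_0=[3/\lambda,5),\qquad I_k=[3\lambda^{-k-1},3\lambda^{-k})\quad(k\ge1).$$
For $k\ge1$, a ball with radius in $I_k$ about a point of the support contains that point's $k$-cell and meets only its own $(k-1)$-cell. Its $\mu$-mass lies in $[n^{-k},n^{1-k}]$.

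**Step 2: The random pair.** A *cluster* is a translate of the support of $\mu$. Let $h=\lceil2\log_2n\rceil$, so that $4\le h\le\min\{2n,\Lambda\}$. We define a base pair $(P_0,Q_0)$ with three parts.

- *A seesaw.* Two clusters, centred at $0$ and $\mathbf e$, each carry $\mu/8$ under $Q_0$. Under $P_0$, these measures are multiplied by $1-\epsilon^2-\epsilon$ and $1-\epsilon^2+\epsilon$ respectively.
- *Tilted clusters.* For each $0\le i<h$, there are $2^i$ clusters of weight $w_i=2^{-i}/(4h)\ge n^{-5}$. Each carries $w_i\mu$ under $Q_0$ and $(1+\epsilon^2)w_i\nu$ under $P_0$. All their centres are evenly spaced on the segment from $3\mathbf e$ to $4\mathbf e$, at least $1/(2n^2)$ apart.
- *An atom* of mass $1/2$ at $10\mathbf e$ under both distributions.

Thus $P_0$ is obtained from $Q_0$ by moving mass in direction $\mathbf e$ within and between the clusters.

Draw three independent variables: $U$ uniform on $(0,1/2)$; $s\in(0,1]$ with $\Pr(s\le u)=u^\beta$; and $V$ with a fixed smooth density supported in $[1/16,1/8]$. The pair $(P,Q)$ consists of three *pieces*:

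1. the base pair, dilated by $s$ and given total mass $U$;
2. a common atom of mass $1-U-V$ at $25\mathbf e$;
3. an *outer seesaw* of two clusters centred at $30\mathbf e$ and $31\mathbf e$. Each carries $V\mu/2$ under $Q$, and these measures are multiplied by $1+\epsilon$ and $1-\epsilon$ respectively under $P$.

Testing with $y\mapsto(\langle y,\mathbf e\rangle-28)_+$ gives $W_1(P,Q)\ge\epsilon V/2\ge\epsilon/32$.

**Step 3: Reduction to ball masses.** Fix $r,t>0$ and let
$$\Delta(r,t)=Q\{x:P(B(x,r))>t\}-Q\{x:Q(B(x,r))>t\}.$$
In passing from $Q$ to $P$, the mass in each piece moves towards every point of the other pieces. Also, a ball centred in one piece contains that whole piece before it reaches another. Any ball that reaches another piece therefore has at least as much mass under $P$ as under $Q$. It follows that $\Delta\ge\Delta_{\rm base}+\Delta_{\rm outer}$, where these terms are defined by the same formula for pieces 1 and 3 in isolation.

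Define $\omega(q)=(t/q)^2\mathbf 1\{q>2t\}$. We will repeatedly use
$$\omega(q)\le(q'/q)^2\omega(q')\qquad\text{for }q\le q'.\tag{4}$$

Let $X\sim Q_0$, $\rho=r/s$, $p=P_0(B(X,\rho))$ and $q=Q_0(B(X,\rho))$. Integrating over $U$ gives
$$\mathbb E\Delta_{\rm base}=\mathbb E\left[\left(\tfrac14-t^2/p^2\right)_+-\left(\tfrac14-t^2/q^2\right)_+\right].\tag{5}$$
The integrand is at least $\omega(q)(1-q^2/p^2)$. It is also at least $-\mathbf 1\{q>2t\}$.

For a random centre in the outer seesaw, write its two ball masses as $Vq'$ and $Vq'(1+\eta)$, where $|\eta|\le\epsilon$. Since $\mu$ is symmetric, reflection through $30.5\mathbf e$ shows that $(q',\eta)$ and $(q',-\eta)$ have the same law. With $H(u)=\mathbb E[V\mathbf 1\{V>u\}]$ and $u=t/q'$,
$$\mathbb E\Delta_{\rm outer}=\mathbb E\left[\tfrac12H\Big(\frac u{1+\eta}\Big)+\tfrac12H\Big(\frac u{1-\eta}\Big)-H(u)\right]\ge-C\epsilon^2\,\mathbb E\,\omega(q'/2).\tag{6}$$
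Indeed, the bracket vanishes unless $u\in[1/32,1/7]$. In that range it is $O(\epsilon^2)$ by Taylor's theorem, and $\omega(q'/2)\ge1/256$.

If $X$ is the atom of the base pair, then $p\ge q$. If it is not and $\rho\ge5$, then $p=q$. Also $\eta=0$ for $r\ge5$. So $\Delta\ge0$ when $r\ge5$, and we now assume $r<5$.

Call level $k\ge0$ *active* if $r<\sup I_k$. The active levels form an initial segment, and $\rho$ never falls in an inactive level. Put $\pi_k=2^kr^\beta$. The density of $\rho$ is $\beta r^\beta\rho^{-\beta-1}$ on $(r,\infty)$. On $I_k$ it is at most $2\pi_k/\rho$, and $\Pr(\rho\in I_k)\le2\pi_k$. If $r\in I_k$, then $\pi_k\ge1/2$.

**Step 4: Gains and costs.** Define
$$\Gamma_0=\beta\epsilon\pi_0\,\omega(7/8),\qquad\Gamma_k=\frac{\beta\delta\pi_k}h\sum_{i<h}\omega(2w_in^{-k}).$$
The second definition applies when $1\le k\le K$ and level $k+1$ is active. Otherwise set $\Gamma_k=0$.

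We will find a gain of $c\Gamma_k$ in (5) for each $k$. Call a cost at an active level $k\le K$ *affordable* if it is at most $C\zeta\Gamma_{k'}$ for some $k'\ge0$ with $k-2\le k'\le k$, where
$$\zeta=1/\Lambda+n^{27}\Lambda/\lambda.$$
Note that $\zeta\to0$ as $A\to\infty$, uniformly in $n$.

*The atom.* If $X=10\mathbf e$ and $\rho\in[9.25,9.75]$, then $q=7/8$ and $p\ge q+\epsilon/8$. This event has probability at least $c\beta\pi_0$, so it gains $c\Gamma_0$.

*Tilted clusters at a level $1\le k\le K$.* Suppose $X$ lies in a tilted cluster of weight $w$ and $\rho\in I_k$. Let $B$ be the ball in the coordinates of that cluster, let $\xi_j$ be the digits of $X$, and put $Z=\prod_{j<k}z(\xi_j)$. Write
$$\nu(B)/\mu(B)=Z\tau,\qquad\nu_k(B)/\mu(B)=Z\tilde\tau.$$
The variables $q,\tau,\tilde\tau$ do not depend on the first $k-1$ digits. Averaging over those digits, the integrand of (5) is at least
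$$\omega(q)(1-\gamma\tau^{-2}),\qquad\gamma=\mathbb EZ^{-2}/(1+\epsilon^2)^2.$$
By (3), both $\gamma$ and $\gamma\,\mathbb Ez(\xi)^{-2}$ are at most $1$.

Let $\bar\omega$ be the supremum of $\omega$ on $[wn^{-k},wn^{1-k}]$. We have $\tau,\tilde\tau\ge1/(2n)$, and $\tau=\tilde\tau$ for $\rho<\lambda^{-k}/2$. The displacement bound in Step 1 gives
$$\int_{I_k}|\tau-\tilde\tau|\,d\rho\le2n\delta\lambda^{-k-1}.$$
Replacing $\tau$ by $\tilde\tau$ therefore costs at most $Cn^4\delta\pi_k\bar\omega/\lambda$. There are then three ranges of $\rho$.

- If $\rho\lambda^k<1-3/\lambda$, the ball meets only the $k$-cell of $X$. So $q$ is constant and $\tilde\tau=z(\xi_k)$. The average contribution is nonnegative.
- If $|\rho\lambda^k-1|\le3/\lambda$, we use $\tilde\tau\ge1-\delta$. The cost is at most $C\delta\pi_k\bar\omega/\lambda$.
- If $\rho\lambda^k>1+3/\lambda$, the ball contains the whole $k$-cell with digits $\xi_1,\dots,\xi_{k-1},0$. So $\tilde\tau\ge1$ and the contribution is nonnegative.

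Within the last range, suppose $\rho\lambda^k\in[1.1,1.2]$ and $\xi_k\notin\{0,-\mathbf e\}$. Then the ball contains exactly two $k$-cells and meets no others, so $q=2wn^{-k}$ and $\tilde\tau=1+\delta/2$. If level $k+1$ is active, this event has probability at least $c\beta\pi_k$.

The clusters of each weight have total mass $1/(4h)$. Summing over them gives a gain of $c\Gamma_k$. By (4), the total cost is at most
$$\frac{Cn^6\delta\pi_k}{\lambda h}\sum_{i<h}\omega(2w_in^{1-k}).$$
For $k\ge2$, this is at most $Cn^6\Gamma_{k-1}/(\beta\lambda)$. For $k=1$, it is at most $Cn^{16}\Gamma_0/(\beta\lambda)$, by (4) and $\delta\le\epsilon$. Both are affordable.

*The seesaws at a level $1\le k\le K$.* In the base seesaw, $p/q=1-\epsilon^2\pm\epsilon$ with a uniform sign independent of $q$. The average of $1-q^2/p^2$ is at least $-C\epsilon^2$. Including (6) if $r\in I_k$, the cost is at most
$$C\epsilon^2\pi_k\Omega_k,\qquad\Omega_k=\sup\{\omega(a):n^{-k}/8\le a\le n^{1-k}/4\}.$$
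The numbers $2w_in^{2-k}$ decrease by factors of two from at least $n^{1-k}/4$ to at most $n^{-k}/4$. So for every $a$ in the displayed range, one of them lies in $[a,2a]$. By (4), $\Omega_k\le4\sum_i\omega(2w_in^{2-k})$. For $k\ge3$, the cost is therefore at most
$$\frac{C\epsilon^2h}{\beta\delta}\Gamma_{k-2}\le\frac C\Lambda\Gamma_{k-2}.$$
For $k\le2$, we have $\Omega_k\le Cn^4\omega(7/8)$, and the cost is at most $Cn^4\Gamma_0/(\beta\lambda)$. Both are affordable.

*Level $0$.* Suppose $X$ is not the atom and $\rho\in I_0$. The ball contains the cluster of $X$, so $n^{-5}\le q\le1/2$ and $\omega(q)\le n^{10}\omega(7/8)$.

Let $\tilde p$ be the value of $p$ when $\nu$ is replaced by $\mu$ in every tilted cluster. Then $p,\tilde p\ge n^{-5}$, they agree for $\rho<1/(4n^2)$, and $\int|p-\tilde p|\,d\rho\le2\delta/\lambda$. Replacing $p$ by $\tilde p$ costs at most $Cn^{27}\delta\pi_0\omega(7/8)/\lambda$. Again there are three cases.

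- If $X$ is in the seesaw and $\rho<1-3/\lambda$, then $q=1/8$ and $1-q^2/\tilde p^2$ has average at least $-C\epsilon^2$.
- If $X$ is in the seesaw and $|\rho-1|\le3/\lambda$, then $\tilde p\ge(1-2\epsilon)q$. This event has probability at most $C\pi_0/\lambda$.
- Otherwise, if the ball meets the cluster at $0$, it contains the cluster at $\mathbf e$. Hence $\tilde p\ge(1-\epsilon^2)q$.

If $r\in I_0$, then $q'/2\in[1/4,1/2]$, so (6) costs at most $C\epsilon^2\pi_0\omega(7/8)$. Since $\delta\le\epsilon\le1/\lambda$, all costs at level $0$ total at most $Cn^{27}\Gamma_0/(\beta\lambda)$, which is affordable.

*Levels $k>K$.* The second lower bound on the integrand of (5), together with (6), bounds the cost by $C\pi_k\mathbf 1\{t<n^{1-k}\}$.

Each $\Gamma_k$ is charged a bounded number of times. For large $A$, the affordable costs use at most half of each gain. We conclude that
$$\mathbb E\Delta(r,t)\ge r^\beta\Big(c\beta\epsilon\,t^2\,\mathbf 1\{t<7/16\}-C\sum_{k>K}2^k\mathbf 1\{t<n^{1-k}\}\Big).\tag{7}$$

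**Step 5: Finitely many samples.** Let $T_j(t)=\Pr(\operatorname{Bin}(m,t)\ge j)$. Then
$$\Pr\nolimits_P(R_j\le r)-\Pr\nolimits_Q(R_j\le r)=\int_0^1\Delta(r,t)\,T_j'(t)\,dt.$$
We have $T_j'(t)=j\binom mjt^{j-1}(1-t)^{m-j}$. Hence $T_j(t)\le\binom mjt^j$, and the integral of $T_j'$ over $[1/(8m),1/(4m)]$ is at least $\frac38\binom mj(4m)^{-j}$. By (7), the expected difference is at least
$$r^\beta\binom mj(4m)^{-j}\Big(\frac{c\beta\epsilon}{m^2}-C\sum_{k>K}2^k(4mn^{1-k})^j\Big).$$
Since $4mn^{-K}\le1$ and $n\ge3$, the sum is at most $Cm(2/3)^K$. Now $(2/3)^{K/2}\le m^{-3}$, while $\beta\epsilon\ge cK^{-5}$. As $K\ge3^{3A}$, the bracket is positive for large $A$. This proves the lemma for $r>0$, and right-continuity gives $r=0$. ∎

**Proof of Theorem 2.** Shrink the pair in Lemma 2 by a factor of $32$. Each $\varphi_j$ is bounded and nondecreasing, so $\mathbb E[L(P,Q)-L(Q,Q)]\le0$. Some realization therefore has $L(P,Q)\le L(Q,Q)$. Taking the least permitted $K$, and using $n/(\log n)^6\ge c\sqrt n$, we obtain
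$$\operatorname{bias}(\ell)\ge\frac{c\,n^{1/4}}{\sqrt{n^{3A}+\log m}}.\tag{8}$$
The choice $n=3$ is permitted in every dimension and proves the theorem for $d$ below any fixed constant.

For large $d$, let $c_1$ be the constant of Theorem 1. If $\log m\le e^{c_1d}$, that theorem gives bias at least $1/2$. Otherwise let $n$ be the largest odd integer at most $e^{c_2d}$, where $c_2=\min\{c_1/(3A),1/200\}$. The required unit vectors can be chosen greedily by (1). Since $n^{3A}\le\log m$, (8) gives the result. ∎

### 7.3 The Upper Bound

We first show that the weights $1/j$ turn the mass of a ball into an approximate logarithm.

**Lemma 3.** *Let $f(p)=\sum_{j=1}^mj^{-1}\Pr(\operatorname{Bin}(m,p)<j)$. For $p\in[0,1]$ and $q\in(0,1]$,*
$$f(p)-f(q)\ge2\big(1-\sqrt{p/q}\big)-\sqrt{\pi/(mq)}.$$

*Proof.* We have $-f'(u)=\sum_{j\ge1}\binom mju^{j-1}(1-u)^{m-j}=(1-(1-u)^m)/u$. This is at most $(uq)^{-1/2}$ for $u\ge q$, and at least $(1-e^{-mu})(uq)^{-1/2}$ for $u\le q$. Integrate between $p$ and $q$, and use $\int_0^\infty e^{-mu}u^{-1/2}du=\sqrt{\pi/m}$. ∎

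The next fact is standard in the analysis of local averaging rules.

**Lemma 4.** *For any $y$ and $a,R>0$,*
$$\int_{B(y,a)}\frac{dQ(x)}{Q(B(x,R))}\le(1+4a/R)^d.$$

*Proof.* Cover $B(y,a)$ by at most $(1+4a/R)^d$ balls of radius $R/2$. Each is contained in $B(x,R)$ for every one of its points $x$, so it contributes at most $1$. ∎

We now compare balls with cubes. For $l\ge1$, the *cells of level $l$* are the half-open dyadic cubes of side $2^{-l}$, all shifted by the same uniform random vector in $[0,1]^d$. Level $0$ has the single cell $\mathbb R^d$. Define
$$A_l=\mathbb E\sum_{S\text{ of level }l}\sqrt{P(S)Q(S)},\qquad D_l=A_l-A_{l+1}.$$
Then $A_0=1$, and $0\le D_l\le1$ by Cauchy–Schwarz.

**Lemma 5.** *Let $k\ge1$, let $X\sim Q$, and let $r$ be independent and uniform on $[2^{-k},2^{1-k}]$. Then*
$$a_k:=\mathbb E\sqrt{\frac{P(B(X,r))}{Q(B(X,r))}}\le A_k+C^d\sum_{l\ge0}2^{-|l-k|/4}\sqrt{D_l}.$$

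*Proof.* Put $R=2^{-k}$ and let $h$ be the ratio under the square root. Let $h_i$ be the ratio of $P$-mass to $Q$-mass for the level-$i$ cell of $X$. Then $\mathbb E\sqrt{h_i}=A_i$ and $\mathbb Eh_i\le1$.

For $0\le i\le k$, let $E_i$ be the event that $i$ is the largest level at most $k$ at which the cell of $X$ contains $B(X,2R)$. These events partition the probability space. A union bound over the coordinates of the shift gives $\Pr(E_i)\le8d\,2^{i-k}$. On $E_i\cap\{h_i=0\}$ we have $h=h_k=0$, so we may discard this part of $E_i$.

For a cell $S$ inside a level-$i$ cell $S'$ with $P(S'),Q(S')>0$, let $g=P(S')/Q(S')$ and
$$e_i(S)=g^{-1/2}\big(\sqrt{P(S)}-\sqrt{gQ(S)}\big)^2.$$
Otherwise let $e_i(S)=0$. Expanding the square gives, for $j\ge i$,
$$\mathbb E\sum_{S\text{ of level }j}e_i(S)=2(A_i-A_j).\tag{9}$$

Almost surely, the boundary of $B(X,r)$ is null for $P$ and $Q$. Let $\mathcal W$ be the partition of its interior into maximal cells of level at least $k$. On $E_i$, the reverse triangle inequality in $\ell^2$ gives
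$$\frac{(\sqrt h-\sqrt{h_i})^2}{\sqrt{h_i}}\le\frac{\sum_{S\in\mathcal W}e_i(S)}{Q(B(X,R))}.\tag{10}$$

Fix $X$ and the grid. A cell of level $j>k$ belongs to $\mathcal W$ only when the open ball contains it but not its parent. The radii for which this happens form an interval no longer than the diameter of the parent. So for every $j\ge k$, a cell $S$ of level $j$ belongs to $\mathcal W$ with probability at most $2\sqrt d\,2^{k-j}\mathbf 1\{S\subseteq B(X,2R)\}$. By Lemma 4, applied at any point of $S$,
$$\mathbb E_X\frac{\mathbf 1\{S\subseteq B(X,2R)\}}{Q(B(X,R))}\le9^d.$$
Together with (9), this bounds the expectation of the right side of (10) by $C^dT_i$, where
$$T_i=\sum_{j\ge k}2^{k-j}(A_i-A_j)\le2\sum_{l\ge i}\min\{1,2^{k-l}\}D_l.$$

Equation (9) also gives $\mathbb E[\mathbf 1_{E_i}(\sqrt{h_k}-\sqrt{h_i})^2/\sqrt{h_i}]\le2T_i$. Combining the two bounds and applying Cauchy–Schwarz twice,
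$$\mathbb E\big[\mathbf 1_{E_i}|\sqrt h-\sqrt{h_k}|\big]\le\big(\mathbb E[\mathbf 1_{E_i}\sqrt{h_i}]\big)^{1/2}(C^dT_i)^{1/2}\le C^d\Pr(E_i)^{1/4}\sqrt{T_i}.$$
Therefore
$$a_k-A_k\le C^d\sum_{i=0}^k2^{(i-k)/4}\sum_{l\ge i}\min\{1,2^{(k-l)/2}\}\sqrt{D_l}.$$
Summing the geometric series over $i\le\min\{k,l\}$ completes the proof. ∎

**Proof of Theorem 3.** The function $\varphi$ is the distribution function of a radius $r$ obtained by choosing $k$ with probability $w_k$ and then drawing $r$ uniformly from $[2^{-k},2^{1-k}]$. Hence $L(P,Q)=\mathbb Ef(P(B(X,r)))$.

By Lemma 4, $\mathbb E[1/Q(B(X,r))]\le2^{(K+3)d}\le\sqrt m$. Lemma 3 and Jensen's inequality then give
$$L(P,Q)-L(Q,Q)\ge2\sum_kw_k(1-a_k)-2m^{-1/4}.\tag{11}$$

Let $H=\sum_kw_k(1-A_k)$. Since $\sum_{k>l}w_k\ge(K-l)^2/K^2$ for $0\le l<K$,
$$H\ge\sum_{l<K}\frac{(K-l)^2}{K^2}D_l.$$
Put $u_l=\sum_kw_k2^{-|l-k|/4}$. The formula for $w_k$ gives $u_l\le C(K-l)/K^2$ for $l<K$, and $\sum_{l\ge K}u_l\le C/K^2$. By Cauchy–Schwarz,
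$$\sum_lu_l\sqrt{D_l}\le C\sqrt{H/K}+C/K^2.$$
Lemma 5 now yields
$$2\sum_kw_k(1-a_k)\ge2H-C^d\sqrt{H/K}-C^d/K^2\ge H-C^d/K.\tag{12}$$

Finally, fix the grid. Let $v_k$ be the total variation distance between the level-$k$ cell probabilities of $P$ and $Q$. Coupling within cells gives $W_1(P,Q)\le2v_k+\sqrt d\,2^{-k}$. Cauchy–Schwarz gives $v_k^2\le2\big(1-\sum_S\sqrt{P(S)Q(S)}\big)$. Squaring the first bound and averaging over the grid and over $k$,
$$W_1(P,Q)^2\le16H+2d\sum_kw_k4^{-k}\le16H+2d/K.$$
Combining this with (11), (12) and $K\ge(\log_2m)/(16d)$ proves the theorem. ∎
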